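# A Direct Proof of the Regret Bound for Mixing Past Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online aggregation of functional forecasts in the setting of prediction with expert advice. Korotin, V'yugin and Burnaev (2020) proposed an algorithm that mixes all forecasts issued so far, takes their confidences into account and receives feedback with delay $d$. For an $\eta$-mixable loss, they bounded its regret with respect to the $i$th forecast by $\frac d\eta\ln(i(i+1))$. We give a short self-contained proof of the same bound for the same algorithm. One application of Jensen's inequality shows that regret $r$ with respect to a forecast multiplies its normalized weight by at least $e^{\eta r}$. The bound follows because a normalized weight cannot exceed one.

**Keywords:** Prediction with expert advice, Mixable loss function, Functional forecasts, Confidence values, Delayed feedback

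## 1. Introduction

In this paper, we simplify the analysis of an algorithm that aggregates a growing collection of long-term forecasts. A new forecasting function arrives at each step. The learner combines it with the earlier ones, and $d$ steps later the result is scored by an average of pointwise losses. The main result of Korotin et al. (2020, Theorem 3) is a time-independent bound on the regret of such a learner.

Their proof is a chain of reductions to the aggregating algorithm (AA) of Vovk (1990, 1998). Confidences are represented by auxiliary randomized experts who may copy the learner. The circularity in the definition of these experts is resolved by the fixed point method of Chernov and Vovk (2009). Convexity then removes the randomization, and a continuous form of Hölder's inequality leads from pointwise to integral losses. Finally, time is split into $d$ grids, as in Weinberger and Ordentlich (2002), and the regret bound for AA is applied on each grid.

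The closest other analyses known to us also pass through Hölder's inequality. Adamskiy et al. (2019) used it for vector forecasts, Korotin et al. (2017) for an earlier version of the algorithm, and Korotin et al. (2021) for general integral losses. For the continuous ranked probability score, V'yugin and Trunov (2021) and Dhanuka et al. (2026) combine it with discretization and a passage to the limit.

Our proof works with the difference between the losses of the learner and of an expert. In these terms, mixability is a linear inequality for the exponentiated differences, with a constant right-hand side, so it can simply be integrated. Moreover, the confidence and the integral together form a single average of such differences, so one use of Jensen's inequality handles both. The auxiliary experts, the fixed point, Hölder's inequality, the integral mixability theorem and the reduction to AA all drop out.

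The theorem and the algorithm belong to Korotin et al. (2020). Our contribution is the shorter argument, whose ingredients have precedents. Sums of exponentiated regrets are central to Chernov and Vovk (2009). A linear upper bound on the exponential is used for experts with confidences by Blum and Mansour (2007); see also Gaillard et al. (2014). Normalizing and then applying convexity is the textbook way to prove Hölder's inequality (Hardy et al. 1952); here the learner's own loss supplies the normalization. Telescoping with step $d$ appears, for relative entropies, in Korotin et al. (2017). Growing pools without delay are analyzed by Mourtada and Maillard (2017), building on the specialists of Freund et al. (1997).

Section 2 recalls mixability and Jensen's inequality, and Section 3 introduces integral losses. In Section 4, we describe the algorithm and prove the regret bound (Theorem 2). Section 5 contains two examples, which are not needed for the proof. One explains an index that must be corrected in the original statement, and the other shows that the bound is exact.

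## 2. Preliminaries

In this section, we state the only two inequalities used in the proof.

### 2.1. Mixable loss functions

Let $\Gamma$ be a set of forecasts, $\Omega$ a set of outcomes, and $\lambda:\Gamma\times\Omega\to[0,\infty)$ a loss function. Fix $\eta>0$. The function $\lambda$ is *$\eta$-mixable* if, for any finite or countable sequence of forecasts $\mathbf c=(c_j)$ and any probability vector $\mathbf q=(q_j)$, there is a forecast $\gamma=\mathrm{Subst}(\mathbf c,\mathbf q)$ such that

$$\sum_j q_j\,e^{\eta(\lambda(\gamma,y)-\lambda(c_j,y))}\le 1\qquad\text{for all }y\in\Omega. \tag{1}$$

This is the usual condition $\sum_j q_je^{-\eta\lambda(c_j,y)}\le e^{-\eta\lambda(\gamma,y)}$ divided by its right-hand side. From now on, $\lambda$ is $\eta$-mixable and $\mathrm{Subst}$ is any substitution function satisfying (1).

### 2.2. Jensen's inequality

Let $\mu$ be a probability measure, $X$ a $\mu$-integrable function, and $0\le p\le1$. Then

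$$\exp\Big(p\int X\,d\mu\Big)\le 1+\int p\,(e^{X}-1)\,d\mu. \tag{2}$$

This is Jensen's inequality $e^{E\xi}\le Ee^{\xi}$ for the variable $\xi$ that equals $X$ with probability $p$ and $0$ otherwise. It follows by taking expectations in the tangent bound $e^\xi\ge e^a(1+\xi-a)$ with $a=E\xi$.

## 3. Functional forecasts and integral losses

A functional forecast is a map $f:\mathcal X\to\Gamma$ on a measurable space $\mathcal X$, and an outcome function is a map $y:\mathcal X\to\Omega$. A probability measure $\mu$ on $\mathcal X$ defines the *integral loss*

$$\boldsymbol\lambda_\mu(f,y)=\int\lambda(f(s),y(s))\,d\mu(s).$$

Korotin et al. (2020) write $u(s)\,ds$ for $d\mu(s)$. As they do, we assume that the loss, the forecasts (including aggregated ones) and the outcome functions are measurable, and that integral losses are finite.

Their proof of the regret bound relies on the following result, which is their Theorem 2. We will not use it, but the form (1) reduces its proof to one line.

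**Proposition 1** *The integral loss is $\eta$-mixable. Given forecasts $f_j$ and a probability vector $\mathbf q$, one can take $\gamma(s)=\mathrm{Subst}((f_j(s))_j,\mathbf q)$.*

**Proof** By (2) with $p=1$, termwise integration of a nonnegative series, and (1),

$$\sum_j q_je^{\eta(\boldsymbol\lambda_\mu(\gamma,y)-\boldsymbol\lambda_\mu(f_j,y))}\le\int\sum_jq_je^{\eta(\lambda(\gamma(s),y(s))-\lambda(f_j(s),y(s)))}\,d\mu(s)\le1.\qquad\blacksquare$$

## 4. Aggregating past forecasts with confidences

In this section, we define the regret, recall the algorithm and prove its performance bound.

### 4.1. Confidences, losses and regret

At step $t$ the learner has functional forecasts $f_1,\dots,f_t$, called experts, with confidences $p_{1,t},\dots,p_{t,t}\in[0,1]$. It outputs a functional forecast $\gamma_t$. At step $t+d$, where $d$ is a fixed positive integer, these forecasts are scored against an outcome function $y_t$ using a probability measure $\mu_t$.

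For a time series $z_1,z_2,\dots$, the space $\mathcal X$ is the time line, $\mu_t$ is concentrated on the moments $t+1,\dots,t+d$, and $y_t(s)=z_s$ at these moments. The values of the forecasts at moments $s\le t$ play no role. For regression, $\mathcal X$ is the space of signals, $\mu_t$ is uniform on the next $d$ signals, and $y_t$ gives their responses. The proof allows arbitrary $y_t$ and $\mu_t$.

Put $h_t=l_{i,t}=0$ for $t\le d$. For $t\ge1$, the losses of the learner and of expert $i$ are

$$h_{t+d}=\boldsymbol\lambda_{\mu_t}(\gamma_t,y_t),\qquad
l_{i,t+d}=\begin{cases}p_{i,t}\,\boldsymbol\lambda_{\mu_t}(f_i,y_t)+(1-p_{i,t})\,h_{t+d},& i\le t,\\ h_{t+d},& i>t.\end{cases} \tag{3}$$

The regret with respect to expert $i$ at step $t$ is $r_{i,t}=h_t-l_{i,t}$. Thus $r_{i,t+d}=0$ for $i>t$, while for $i\le t$

$$r_{i,t+d}=p_{i,t}\int\Delta_{i,t}\,d\mu_t,\qquad\text{where }\ \Delta_{i,t}(s)=\lambda(\gamma_t(s),y_t(s))-\lambda(f_i(s),y_t(s)). \tag{4}$$

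In (3) and (4), a forecast is scored with the confidences that were used to compute it. This is the convention in the proof of Theorem 3 of Korotin et al. (2020). Their displays (16) and (17) and their algorithm listing print the confidence of the scoring step instead. Section 5.1 shows that this must be read as a misprint.

### 4.2. The algorithm and its regret bound

The following is Algorithm 2 of Korotin et al. (2020).

---

**Algorithm 1**

Initialize $w_{i,t}=\frac1{i(i+1)}$ for all $i\ge1$ and $1\le t\le d$.

**FOR** $t=1,2,\dots$

1. If $t>d$, obtain the losses $h_t$ and $l_{i,t}$ from (3), and put $w_{i,t}=w_{i,t-d}\,e^{-\eta l_{i,t}}$ for all $i\ge1$.
2. Receive $f_t$ and the confidences $p_{1,t},\dots,p_{t,t}$.
3. Output $\gamma_t(s)=\mathrm{Subst}\big((f_1(s),\dots,f_t(s)),\mathbf w^p_t\big)$, where
$$w^p_{i,t}=\frac{p_{i,t}w_{i,t}}{\sum_{j\le t}p_{j,t}w_{j,t}},\qquad 1\le i\le t.$$
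If all confidences are zero, output any forecast.

**ENDFOR**

---

The initial weights sum to one, and the losses are finite and nonnegative. Hence the normalized weights $w^*_{i,t}=w_{i,t}/\sum_{j\ge1}w_{j,t}$ are well defined and lie in $(0,1]$.

**Theorem 2** (Korotin et al. 2020, Theorem 3) *For all $i\ge1$ and $T\ge1$, Algorithm 1 satisfies*

$$\sum_{t=1}^Tr_{i,t}\le\frac d\eta\ln(i(i+1)).$$

**Proof** Fix $t\ge1$. Apply (2) with $X=\eta\Delta_{j,t}$ and $p=p_{j,t}$ for each $j\le t$, and recall that $r_{j,t+d}=0$ for $j>t$. This gives the first inequality in

$$Z_t:=\sum_{j\ge1}w^*_{j,t}\,e^{\eta r_{j,t+d}}\ \le\ 1+\int\sum_{j\le t}p_{j,t}w^*_{j,t}\big(e^{\eta\Delta_{j,t}(s)}-1\big)\,d\mu_t(s)\ \le\ 1. \tag{5}$$

For the second, note that the coefficients $p_{j,t}w^*_{j,t}$ are either all zero or proportional to the weights $w^p_{j,t}$ that define $\gamma_t(s)$. So the integrand is nonpositive by (1).

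Since $-l_{i,t+d}=r_{i,t+d}-h_{t+d}$, and the common factor $e^{-\eta h_{t+d}}$ cancels on normalization, the update rule gives

$$w^*_{i,t+d}=\frac{w^*_{i,t}\,e^{\eta r_{i,t+d}}}{Z_t}\ \ge\ w^*_{i,t}\,e^{\eta r_{i,t+d}}. \tag{6}$$

The regret is zero at the first $d$ steps, so we may assume $T>d$. Taking logarithms in (6) and telescoping, we get

$$\eta\sum_{t=1}^Tr_{i,t}\le\sum_{t=1}^{T-d}\ln\frac{w^*_{i,t+d}}{w^*_{i,t}}=\sum_{t=T-d+1}^{T}\ln w^*_{i,t}-\sum_{t=1}^d\ln w^*_{i,t}\le d\ln(i(i+1)), \tag{7}$$

because the last $d$ weights are at most $1$ and the first $d$ equal $\frac1{i(i+1)}$. $\blacksquare$

Experts $i>T-d$ have zero regret up to step $T$. Therefore $\sup_i\sum_{t\le T}r_{i,t}\le\frac d\eta\ln((T-d)(T-d+1))$ for every $T>d$.

## 5. Two examples

In this section, we check that the convention in (3) is needed and that the constant in Theorem 2 cannot be lowered. Both examples concern time series and use the weighted mean as the substitution function.

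### 5.1. The time index of the confidences

Take $d=1$ and the square loss on $[0,1]$, for which the weighted mean satisfies (1) with $\eta=\frac12$. Let all outcomes be $0$, let $f_1$ always predict $0$, and let $f_2$ always predict $1$. Set $p_{1,t}=1$ for odd $t$, $p_{2,t}=1$ for even $t$, and all other confidences to $0$. Whatever the weights, $\gamma_t$ predicts $0$ for odd $t$ and $1$ for even $t$.

If $r_{1,t}$ were defined with $p_{1,t}$ in place of $p_{1,t-1}$, it would equal $1$ at every odd $t\ge3$ and $0$ otherwise. The cumulative regret would be $\lfloor(T-1)/2\rfloor$, so no time-independent bound could hold.

### 5.2. Exactness of the bound

Fix any $i$ and $d$. Take $\Gamma=(0,1)$, $\Omega=\{0,1\}$ and the logarithmic loss $\lambda(\gamma,1)=-\ln\gamma$, $\lambda(\gamma,0)=-\ln(1-\gamma)$. For $\eta=1$, the weighted mean satisfies (1) with equality. Let all outcomes and all confidences equal $1$. Let $f_i$ always predict $\frac23$ and every other expert always predict $\frac13$.

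Each $\Delta_{j,t}$ is constant on the support of $\mu_t$, so (5) and (6) hold with equality. In particular, the experts $j>t$ still have their initial normalized weights at step $t$, and hence $\sum_{j\le t}w^*_{j,t}=\frac t{t+1}$. For $t\ge i$, the learner therefore predicts $\gamma_t=\frac13\big(1+\frac{t+1}tw^*_{i,t}\big)$. Since $e^{r_{i,t+d}}=\frac{2}{3\gamma_t}$, relation (6) becomes

$$\frac1{w^*_{i,t+d}}-1=\frac12\Big(\frac1{w^*_{i,t}}-1\Big)+\frac1{2t}.$$

Thus $w^*_{i,t}\to1$. The first inequality in (7) is now an equality, so the cumulative regret with respect to expert $i$ tends to $d\ln(i(i+1))$.

## 6. Conclusion

We have derived the regret bound for mixing past predictions directly from the definition of mixability. The integral loss, the confidences and the experts that have not yet arrived are all handled by inequality (5). The delay determines only how many terms survive in the telescoping sum (7). The argument covers both the time series and the regression settings, and for the logarithmic loss its bound is attained in the limit for every expert and every delay.

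## References

D. Adamskiy, A. Bellotti, R. Dzhamtyrova, Y. Kalnishkan. Aggregating Algorithm for prediction of packs. *Machine Learning* 108: 1231–1260, 2019.

A. Blum, Y. Mansour. From external to internal regret. *Journal of Machine Learning Research* 8: 1307–1324, 2007.

A. Chernov, V. Vovk. Prediction with expert evaluators' advice. In *Algorithmic Learning Theory*, LNCS 5809: 8–22, 2009.

S. Dhanuka, S. Iyer, M. Singh, et al. AdaWeather: Adaptively mixing probabilistic weather forecasts with logarithmic regret. arXiv:2606.02663, 2026.

Y. Freund, R.E. Schapire, Y. Singer, M.K. Warmuth. Using and combining predictors that specialize. In *Proceedings of the 29th ACM Symposium on Theory of Computing*, 334–343, 1997.

P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. In *Conference on Learning Theory*, 176–196, 2014.

G.H. Hardy, J.E. Littlewood, G. Pólya. *Inequalities*. Second edition, Cambridge University Press, 1952.

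A. Korotin, V. V'yugin, E. Burnaev. Long-term online smoothing prediction using expert advice. arXiv:1711.03194, 2017.

A. Korotin, V. V'yugin, E. Burnaev. Mixing past predictions. *Proceedings of Machine Learning Research* 128: 171–188, 2020.

A. Korotin, V. V'yugin, E. Burnaev. Mixability of integral losses: a key to efficient online aggregation of functional and probabilistic forecasts. *Pattern Recognition*, 2021. arXiv:1912.07048.

J. Mourtada, O.-A. Maillard. Efficient tracking of a growing number of experts. *Proceedings of Machine Learning Research* 76, 2017. arXiv:1708.09811.

V. Vovk. Aggregating strategies. In *Proceedings of the 3rd Annual Workshop on Computational Learning Theory*, 371–383, 1990.

V. Vovk. A game of prediction with expert advice. *Journal of Computer and System Sciences* 56(2): 153–173, 1998.

V. V'yugin, V. Trunov. Online aggregation of probability forecasts with confidence. arXiv:2109.14309, 2021.

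M.J. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory* 48(7): 1959–1976, 2002.
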